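# The Optimal Almost Sure Rate Exponent for Global Optimization by SPSA With Preassigned Matrix Gains Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast simultaneous perturbation stochastic approximation (SPSA) can converge when it must find global minima and its gains and perturbations are chosen without reference to the measurements. The losses considered are dissipative functions on $\mathbf R^p$, $p\ge2$, with bounded continuous second and third derivatives, nondegenerate critical points, and one global minimizer. Under Gaussian measurement noise, any such recursion whose error on strongly convex losses is almost surely $O(k^{-\rho})$ with $\rho>1/4$ is trapped, with positive probability, at a local minimum of an explicit loss. This holds with or without injected noise. Conversely, one schedule of matrix gains and perturbations, some of which do not shrink, converges almost surely to the global minimizer of every loss in the class at rate $k^{-1/4}(\log k)^7$. It injects no noise and allows any martingale-difference measurement noise with bounded conditional fifth moments. For i.i.d. noise, under the usual condition on the gain constant, a variant also keeps the $k^{-1/3}$ normal limit of local SPSA. All results are asymptotic.

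**Index Terms**—Global convergence, Lie brackets, rate of convergence, simultaneous perturbation stochastic approximation (SPSA), stochastic optimization.

## I. INTRODUCTION

Suppose that a loss $L$ on $\mathbf R^p$ can be measured only with noise, that its gradient $g$ is unavailable, and that we want its global minimizer $\theta^*$. The SPSA recursion of Spall [16] spends two measurements per step:

$$\theta_{k+1}=\theta_k-A_k\hat g_k,\qquad \hat g_k=y_k\,(c_k\Delta_k)^{-1},\tag{1}$$

$$y_k=D(\theta_k,c_k\Delta_k)+\varepsilon_k,\qquad D(\theta,u)=\tfrac12[L(\theta+u)-L(\theta-u)].\tag{2}$$

Here $\varepsilon_k$ is the noise in the measured half-difference, and vectors are inverted componentwise. By *standard SPSA* we mean $A_k=a/k$, $c_k=ck^{-1/6}$, and independent $\Delta_k$ uniform on $\{\pm1\}^p$. Near a suitable local minimum its error is of order $k^{-1/3}$ and is asymptotically normal.

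The classical way to make such a recursion global is to inject slowly decreasing Gaussian noise [6], [8]. This gives convergence in probability, but the error then decreases only logarithmically [12], [13]. Maryak and Chin [9] proved an injected-noise theorem for SPSA. They went on to argue, under large-deviation hypotheses, that SPSA is global without injection, and they pointed to a much faster rate as a main benefit. Their work raises the question studied here: can (1) be both global and fast, and if so, how fast?

Later work leaves this question open. Jia and Ouyang [7] obtain global convergence without injection by letting the measurement noise do the annealing, again on a logarithmic cooling schedule. Wide perturbations smooth the loss [11], [14], but smoothing need not preserve the global minimizer. Other methods use the loss values nonlinearly. Engquist, Ren, and Yang [4] obtain an algebraic rate in probability, with a dimension-dependent exponent, by comparing exact loss values with thresholds. Miclo [10] uses noise that vanishes at the global minimum value, which must be known. Blind random search with noisy measurements is analyzed in [17]. To our knowledge, no recursion (1) with preassigned coefficients was known to converge globally at a polynomial rate on a general class of multimodal losses.

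We allow $A_k$ to be a matrix. With $u_k=c_k\Delta_k$ and $w_k=A_ku_k^{-1}$, recursion (1) reads

$$\theta_{k+1}=\theta_k-w_k[D(\theta_k,u_k)+\varepsilon_k].\tag{3}$$

Conversely, (3) has the form (1) with diagonal $A_k$ whenever no component of $u_k$ vanishes. A *schedule* is a sequence $(u_k,w_k)$, possibly random, that is generated without using $L$, the iterates, or the measurements.

For the class of losses described in the abstract, with Gaussian noise, we show that the best almost sure (a.s.) rate exponent of a globally convergent schedule is exactly $1/4$. Section II proves that no larger exponent is possible. Section III constructs a schedule that attains this exponent up to logarithms, and combines it with the limit law of standard SPSA. Section IV summarizes, and the Appendix contains the proofs for Section III.

## II. A SPEED LIMIT FOR SPSA AS A GLOBAL OPTIMIZER

The first theorem covers every method that depends affinely on its central differences:

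$$\theta_k=\omega_k-\sum_{j<k}w_{kj}\,[D(\theta_j,u_j)+\varepsilon_j].\tag{4}$$

This includes (3), with or without injected noise of any law. It also includes finite-difference and momentum versions. The hypotheses are as follows.

- **H1.** The array of vectors $\mathcal S=\{\omega_k,u_k,w_{kj}\}$ has an arbitrary joint law that does not depend on $L$.
- **H2.** The $\varepsilon_k$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and are independent of $\mathcal S$.

We need only three losses, all from the family

$$L_s(\theta)=\tfrac12|\theta|^2-s\,h(\theta^{(1)}),\qquad h(t)=\frac{t^3}{1+t^2},\tag{5}$$

where $\theta^{(1)}$ is the first coordinate. The function $h$ is odd, and $h'(0)=h''(0)=0$. Since $h(t)=t-\mathrm{Re}\,(t+i)^{-1}$, we have $|h''|\le2$. Thus $L_0$ and $L_{1/4}$ have Hessian at least $I/2$ and are minimized at the origin.

The origin is also a nondegenerate local minimizer of $L_2$. It is not global, because $L_2(1,0,\dots,0)=-1/2$.

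**Theorem 1:** Assume H1 and H2. Suppose that $\sum_k|\theta_k|^4<\infty$ holds a.s. when $L=L_0$, and with positive probability when $L=L_{1/4}$. Then, when $L=L_2$, the iterates converge to the nonglobal minimizer $0$ with positive probability.

*Proof:* Since $h$ is odd, the half-difference of $L_s$ is

$$D_s(\theta,u)=u\cdot\theta-\tfrac s2\big[h(u^{(1)}+\theta^{(1)})+h(u^{(1)}-\theta^{(1)})\big].$$

Put $\bar D_s(\theta,u)=u\cdot\theta-s\,h(u^{(1)})$. Taylor's formula gives $|D_s-\bar D_s|\le|s|\,|\theta|^2$ for every $u$. Let $\theta^s$ and $X^s$ be the solutions of (4) with $D_s$ and $\bar D_s$, respectively. Call a sequence *fast* if the fourth powers of its norms are summable.

We claim that $\theta^s$ is fast with positive probability if and only if $X^s$ is. Let $(V,F)$ be one of the pairs $(\theta^s,D_s)$ and $(X^s,\bar D_s)$, and let $(V',F')$ be the other. Suppose that $G=\{\sum_k|V_k|^4\le B\}$ has positive probability for some constant $B$. Define

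$$d_k=(F-F')(V_k,u_k)\,\mathbf 1\Big\{\sum_{j\le k}|V_j|^4\le B\Big\}.$$

Then $d_k$ is determined by $\mathcal S,\varepsilon_1,\dots,\varepsilon_{k-1}$, and $\sum d_k^2\le s^2B$. The martingale

$$\exp\Big[-\sigma^{-2}\sum_{k\le n}\big(d_k\varepsilon_k+d_k^2/2\big)\Big]$$

has second moments at most $\exp(s^2B/\sigma^2)$. Its limit is positive because $\sum d_k\varepsilon_k$ converges. The limit is therefore the density of a probability measure $Q$ equivalent to $P$.

Under $Q$, the law of $\mathcal S$ is unchanged, and the variables $\varepsilon_k+d_k$ are i.i.d. $N(0,\sigma^2)$ and independent of $\mathcal S$. On $G$, the sequence $V$ solves (4) with $F'$ and the noise $\varepsilon_k+d_k$. Hence $P(V'\text{ is fast})\ge Q(G)>0$, which proves the claim.

By the claim, $X^{1/4}$ is fast with positive probability, while $X^0=\theta^0$ is fast a.s. Induction on $k$ shows that $X_k^s$ is affine in $s$. Therefore

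$$X^{2}=8X^{1/4}-7X^0$$

is fast with positive probability. By the claim again, so is $\theta^2$. Q.E.D.

*Comments:*

1) The change of measure is the standard Girsanov transformation. The exponent $1/4$ arises because a central difference sees the odd part of the loss as a constant, up to an error of order $|\theta|^2$.

2) The theorem concerns the points at which the differences are centered. It does not cover a separately averaged output, data-dependent gains, or methods that compare loss values.

3) By Lemma 9 of the Appendix, standard SPSA with $a>2/3$ satisfies the assumptions of Theorem 1 from every starting point. Under H2 it is therefore not a global optimizer, in agreement with the known lock-in phenomenon [2]. This example meets the usual conditions on gains, perturbations, noise, and smoothness in [9, Th. 2]. We do not claim that it meets the additional large-deviation hypotheses there, but it shows that the theorem cannot be read as a guarantee for standard SPSA. Its proof draws on [8], where the gains are of order $1/\log k$; the summability condition in [9] excludes such gains. We make no use of that theorem.

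## III. SPSA WITHOUT INJECTED NOISE AT THE LIMITING RATE

We now return to the memoryless recursion (3), under the following hypotheses.

- **J1.** $p\ge2$, and $L$ is three times continuously differentiable with bounded second and third derivatives.
- **J2.** $\theta\cdot g(\theta)\ge\mu_0|\theta|^2-C_0$ for some $\mu_0,C_0>0$.
- **J3.** The Hessian is nonsingular at every critical point, and the global minimizer $\theta^*$ is unique.
- **J4.** Given $\theta_1$, the earlier noise, and the choices made so far by the schedule, $\varepsilon_k$ has mean zero and its fifth absolute moment is at most a fixed constant. Each random choice of the schedule is independent of everything that precedes it.

The schedule consists of *stages* $\ell=p,p+1,\dots$. Stage $\ell$ works at accuracy $\delta=2^{-\ell}$ and is assembled from two kinds of moves.

A *short move with matrix $M$*, where $\|M\|\le2$, consists of $N=\ell^2\delta^{-3}$ iterations of (1). It uses $A_k=M/N$ and $c_k=\sqrt\delta$, with $\Delta_k$ cycling through $\{\pm1\}^p$.

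A *long move* along a vector field of the form $m^{-1}\sum_{i=1}^mD(\theta,u^{[i]})\,w$ consists of $N'=\ell^5\delta^{-2}$ iterations of (3). It uses $w_k=-\delta w/N'$, with $u_k$ cycling through $u^{[1]},\dots,u^{[m]}$.

Given orthonormal vectors $e,v$ and real numbers $r_1,r_2$, put $\lambda=(1+|r_1|+|r_2|)^{-1}$ and $r=r_2-r_1$. The long moves use the following fields and their negatives, always with $|b|\le1/\lambda$ and $|w|\le1$:

$$X_{b,w}(\theta)=\lambda^2D(\theta,be)\,w,\qquad Y_b(\theta)=\lambda^3b\,\delta\sum_{i=1}^{1/\delta}D(\theta,i\delta be)\,v.\tag{6}$$

We combine the moves into four operations.

- A *kick along $w$* consists of $\ell^2$ long moves along $X_{r_1,\pm w}$, with one sign chosen by a fair coin.
- A *loop $(b,b')$ of sign $\pm$* consists of long moves along $X,Y,-X,-Y$, in this order, where $X=X_{b,\pm\lambda r_1e}$ and $Y=Y_{b'}$.
- A *push of sign $\pm$* consists of the loops $(b,b+r)$ and $(b+r,b)$ of that sign, for $b=i\delta r_1$, $i=1,\dots,1/\delta$.
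- A *cycle* consists of $\ell^2$ short moves with matrix $ee^\top$, a negative push, $\ell^2$ short moves with matrix $e(e+v/\ell)^\top$, and a positive push.

To repeat an operation *with horizon $n$* means to stop after each repetition with probability $1/n$, and after the $n$th at the latest. Stage $\ell$ consists of $\ell^4$ *epochs*, each with three steps.

1. *Descent.* Make $\ell^4$ short moves with matrix $I$.
2. *Test.* Draw independently a uniform orthonormal pair $(e,v)$, a uniform unit vector $\xi$, and standard normal $r_1,r_2$. Then choose one of the following, each with probability $1/3$:
   - (a) do nothing;
   - (b) kick along $\xi$, then repeat the short move with matrix $\xi\xi^\top$ with horizon $\ell^2$;
   - (c) kick along $v$, then repeat the cycle with horizon $\ell^3/\delta$.
3. *Transport.* Draw $m\ge0$ with $P(m=j)=2^{-j-1}$. Make $\min(m,\lfloor\sqrt{\log\ell}\rfloor)$ short moves with independent matrices uniform on $\{\|M\|\le1\}$.

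The schedule depends only on $p$. Almost surely no $u_k$ has a zero component, so the recursion has the form (1). An epoch has at most $C\ell^8\delta^{-4}$ iterations and a stage at most $C\ell^{12}\delta^{-4}$, where $C$ is an absolute constant.

*Note 1.* The idea is to make the stability of a minimizer $x$ depend on whether it is global. The short moves of a cycle place the iterate alternately on two curves that cross near $x$. The two pushes cancel, apart from a term proportional to the gap between the curves, and hence to the distance from the crossing. Whether this distance shrinks or grows is decided by the sign of

$$\phi=f(r_1)f(r_2)+f(-r_1)f(-r_2),\qquad f(s)=L(x+se)-L(x).\tag{7}$$

At $\theta^*$ we always have $\phi\ge0$. At any other minimizer, $\phi<0$ with positive probability. Transport barely moves an iterate that is very close to a critical point, but it can carry an expelled iterate to the neighborhood of $\theta^*$. A test uses about $1/\delta$ cycles of about $\delta^{-3}$ iterations each, which accounts for the exponent $1/4$.

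*Note 2.* Cyclic perturbations come from [1]. Loops are the usual device for generating Lie brackets, used for extremum seeking in [3]. The transport step rests on an elementary case of the orbit argument of geometric control [15].

*Note 3.* The estimates in Lemma 1 give $\sum|w_k|^2<\infty$, so the measurement noise enters with finite total variance. The noise may also be zero. Some condition like uniqueness in J3 is then needed, since a noise-free recursion (3) never leaves a point about which $L$ is even.

**Theorem 2:** Under J1–J4, for the schedule above and any initial point,

$$|\theta_k-\theta^*|=O\big(k^{-1/4}(\log k)^7\big)\quad\text{a.s.}\tag{8}$$

The three losses of Theorem 1 satisfy J1–J3 when $p\ge2$. Only J3 for $L_2$ needs comment. Its derivative in the first coordinate is $t[1-2q(t)]$, where $q(t)=(t^3+3t)/(1+t^2)^2$. The function $q$ is odd, $q(1)=1$, $q(\infty)=0$, and $q'$ has the sign of $3-6t^2-t^4$. Thus $1-2q$ has exactly two zeros, both simple. They give a saddle and the global minimizer. Theorems 1 and 2 therefore combine as follows.

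**Corollary:** Let $p\ge2$ and assume H2. Consider the exponents $\rho$ for which some method (4) obeying H1 has $|\theta_k-\theta^*|=O(k^{-\rho})$ a.s. for every loss satisfying J1–J3. Their supremum is $1/4$. It remains $1/4$ if only recursions (1) without injected noise are allowed.

This limit applies to sample paths, and it need not affect the asymptotic distribution. For $j\ge p$, draw $I_j$ independently and uniformly from $\{1,\dots,j\}$, and set $\ell_j=(j^2+I_j)!$. The *interleaved schedule* runs stage $\ell_j$ starting at iteration $k_j=16^{\ell_j}$. At all other iterations it runs standard SPSA. The stages do not overlap.

Let $H=\nabla^2L(\theta^*)$ and $T=\frac16E[L^{(3)}(\theta^*)(\Delta,\Delta,\Delta)\,\Delta]$, with $\Delta$ uniform on $\{\pm1\}^p$.

**Theorem 3:** Assume J1–J3 and $a\lambda_{\min}(H)>1/3$. Let the $\varepsilon_k$ be i.i.d. and independent of the schedule, with mean zero, variance $\sigma^2$, and finite fifth moment. From any fixed initial point, the interleaved schedule gives $|\theta_k-\theta^*|=O(k^{-1/4}(\log k)^8)$ a.s., and

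$$k^{1/3}(\theta_k-\theta^*)\Rightarrow N\Big(-ac^2\big(aH-\tfrac13I\big)^{-1}T,\ \ \frac{a^2\sigma^2}{c^2}\big(2aH-\tfrac23I\big)^{-1}\Big).\tag{9}$$

The law in (9) is the limit law of standard SPSA in the local theory [16].

## IV. SUMMARY

For losses satisfying J1–J3 and Gaussian measurement noise, the optimal a.s. rate exponent of globally convergent SPSA with preassigned coefficients is $1/4$. Injected noise and linear memory cannot improve it, and neither is needed to attain it. Under the conditions of Theorem 3, global convergence is also compatible with the usual $k^{-1/3}$ normal limit.

The construction changes the standard tuning substantially. It uses matrix gains that are not positive definite, perturbations that do not all shrink, and random choices held fixed over many iterations. Its transient may be extremely long, and we do not propose it as a practical tuning. We have not determined the optimal logarithmic factor or treated degenerate critical points.

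## APPENDIX (LEMMAS AND PROOFS FOR THEOREMS 2 AND 3)

Lemmas 1–8 assume J1–J4 and that $\ell$ is sufficiently large. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on $L$, $p$, and the bound in J4. They do not depend on $\ell$ or on the random choices.

We write $\langle\theta\rangle=1+|\theta|$ and $\partial_e=e\cdot\nabla$. An operation starts at $\theta$ and ends at $\theta^+$. The time-one map of $\dot\theta=-Mg(\theta)$ is $\Phi_M$. By J2 and J3, $L$ is coercive and has finitely many critical points.

For a local minimizer $x$, multiply the remainder of the second-order Taylor expansion at $x$ by a smooth cutoff of small radius. This gives a function $\tilde L$ that satisfies J1, equals $L$ on a ball about $x$, and has Hessian everywhere as close as we wish to $\nabla^2L(x)$. In particular, $\mu I\le\nabla^2\tilde L\le KI$ for some $\mu,K>0$.

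Call an epoch *quiet* if the partial sums of $w_k\varepsilon_k$ have norm

- at most $\delta$ within each short move,
- at most $\delta^2$ within each long move, and
- at most $\delta$ when accumulated over all long moves of the epoch.

**Lemma 1.** Given the past, an epoch is quiet with probability at least $1-\delta^{1/2}$.

*Proof:* By J4, the probability that some $|\varepsilon_k|$ in the epoch exceeds $1/\delta$ is at most $C\ell^8\delta$. Truncate the noise at $1/\delta$ and subtract the resulting conditional mean, which is $O(\delta^4)$. Up to constants, the coefficients obey the following bounds.

| Sum | Threshold $t$ | $\max\lvert w_k\rvert$ | $\sum\lvert w_k\rvert^2$ | $\sum\lvert w_k\rvert$ |
|---|---|---|---|---|
| One short move | $\delta$ | $\delta^{5/2}\ell^{-2}$ | $\delta^2\ell^{-2}$ | $\delta^{-1/2}$ |
| One long move | $\delta^2$ | $\delta^3\ell^{-5}$ | $\delta^4\ell^{-5}$ | $\delta$ |
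| All long moves | $\delta$ | $\delta^3\ell^{-5}$ | $\delta^2\ell^{-2}$ | $\ell^3\delta^{-1}$ |

In each case, centering changes the sum by less than $t/2$. The centered sum is a martingale with increments at most $Ct/\ell^2$ and total conditional variance at most $Ct^2/\ell^2$.

Freedman's inequality [5] applies to a real martingale started at zero, with increments bounded by $R$ and total conditional variance at most $V$. It states that the absolute value ever reaches $s$ with probability at most $2\exp[-s^2/(2V+2Rs)]$. Applied to each coordinate, it bounds each failure probability by $C\exp(-\kappa\ell^2)$. There are at most $C\ell^5\delta^{-2}$ sums, so a union bound completes the proof. Q.E.D.

Put $S(\theta,u)=\frac12[L(\theta+u)+L(\theta-u)]-L(\theta)$ and

$$\Psi(\theta)=\lambda^6\int_0^{r_1}\big[D(\theta,se)S(\theta,(s+r)e)+D(\theta,(s+r)e)S(\theta,se)\big]\,ds.\tag{10}$$

For $\theta$ in a bounded set and $|s|\le1/\lambda$, the functions $D(\theta,se)$ and $S(\theta,se)$ are $O(\lambda^{-2})$. So are their derivatives in $(\theta,s)$ up to order two. Hence $\Psi$ and its first two derivatives are bounded on bounded sets, uniformly in $e,r_1,r_2$.

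**Lemma 2.** In a quiet epoch, let $Z=-\sum w_k\varepsilon_k$, summed over the operation concerned.

(a) A short move has $\theta^+=\Phi_M(\theta)+O(\delta\langle\theta\rangle)$. Its iterates lie in $\theta+\operatorname{range}M$, within $C(|g(\theta)|+\delta)$ of $\theta$.

(b) A long move along $F$ has $\theta^+=\varphi_F^\delta(\theta)+Z+O(\delta^3\langle\theta\rangle)$, where $\varphi_F$ is the flow of $F$. Its iterates lie within $C\delta\langle\theta\rangle$ of $\theta$.

(c) The iterates of a push lie in $\theta+\operatorname{span}(e,v)$, within $C\delta\langle\theta\rangle$ of $\theta$. For $\theta$ in a fixed bounded set,

$$v\cdot(\theta^+-\theta)=\pm\delta\Psi(\theta)+v\cdot Z+O(\delta^2).\tag{11}$$

*Proof:* Either kind of move has the form

$$x_{j+1}=x_j+(\tau/n)F_j(x_j)-w_j\varepsilon_j,\qquad 0\le j<n.$$

Here $\tau\le1$, the fields $F_j$ are $C$-Lipschitz, and they repeat with a period $m$ dividing $n$. The Lipschitz bound follows from $|\nabla_\theta D(\theta,u)|\le C|u|$. Let $\bar F$ be the average field, $B=\max_j|F_j(x_0)|$, and $\tau_0=m\tau/n$. Let $Z_j$ be the partial noise sums and $Z^*=\max|Z_j|$.

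Gronwall's inequality gives $|x_j-x_0|\le C(\tau B+Z^*)$. Over one period, $\tilde x_j=x_j-Z_j$ satisfies

$$\tilde x_{j+m}=\tilde x_j+\tau_0\bar F(\tilde x_j)+O(\tau_0^2B+\tau_0Z^*).$$

This is a perturbed Euler scheme with $\tau/\tau_0$ steps. Therefore

$$x_n=\varphi^\tau_{\bar F}(x_0)+Z_n+O\big(\tau(\tau_0B+Z^*)\big).$$

For a short move, $\tau=1$ and $\tau_0,Z^*\le\delta$. Taylor's formula gives $D(\theta,\sqrt\delta\Delta)/\sqrt\delta=\Delta\cdot g(\theta)+O(\delta)$, and the matrices $\Delta\Delta^\top$ average to $I$. Thus $\bar F=-Mg+O(\delta)$ and $B\le C(|g(\theta)|+\delta)$, which proves (a). For a long move, $\tau=\delta$, $\tau_0,Z^*\le\delta^2$, and $B\le C\langle\theta\rangle$, which proves (b).

The fields (6) are $O(\langle\theta\rangle)$ and have uniformly bounded first and second derivatives. The first-order terms of a loop cancel, so a loop moves the iterate by $O(\delta^2\langle\theta\rangle)$. A push has $2/\delta$ loops, which gives the first assertion of (c).

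On bounded sets, expanding the four flows to second order gives the displacement of a loop as

$$\delta^2\big[(X\cdot\nabla)Y-(Y\cdot\nabla)X\big]+Z+O(\delta^3).$$

The noise terms add in this formula because a shift of size $O(\delta^2)$ changes a later flow increment by $O(\delta^3)$. The vector $(Y\cdot\nabla)X$ is parallel to $e$.

Since $\partial_eD(\theta,se)=\partial_sS(\theta,se)$, the Riemann sum in (6) gives $\partial_eY_{b'}=[\lambda^3S(\theta,b'e)+O(\delta)]v$. The $v$-component of the loop is therefore

$$\pm\delta^2\lambda^6r_1D(\theta,be)S(\theta,b'e)+v\cdot Z+O(\delta^3).$$

During the push, $\theta$ varies by $O(\delta)$. Summing over the loops thus gives $\pm\delta$ times a Riemann sum for (10), plus the noise and an $O(\delta^2)$ term. The Riemann error is $O(\lambda^6r_1^2\lambda^{-4}\delta)=O(\delta)$, which proves (11). Q.E.D.

**Lemma 3.** For all $e,r_1,r_2$, we have $\partial_e\Psi(\theta^*)\ge0$. For each critical point $x\ne\theta^*$, there are a ball about $x$ and a nonempty open set of triples $(e,r_1,r_2)$ on which

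$$\partial_e\Psi(\theta)\le-\kappa\qquad\text{and}\qquad\lambda^2D(\theta,r_1e)\le-\kappa.$$

*Proof:* With $f(s)=L(\theta+se)-L(\theta)$, the integrand in (10) equals

$$\tfrac12[f(s)f(s+r)-f(-s)f(-s-r)].$$

At a critical point, $\partial_ef(s)=f'(s)$. The $e$-derivative of the integrand is then

$$\tfrac12\frac{d}{ds}[f(s)f(s+r)+f(-s)f(-s-r)].$$

Since $f(0)=0$, integration gives $\partial_e\Psi=\lambda^6\phi/2$, with $\phi$ as in (7). At $\theta^*$ we have $f\ge0$, so $\phi\ge0$.

At $x\ne\theta^*$, take $r_1e=\theta^*-x$. By uniqueness of the global minimizer, $f(r_1)<0$ and $f(r_1)<f(-r_1)$. In particular $D(x,r_1e)<0$. If $f(-r_1)>0$, take $r_2=-r_1$. Otherwise take $r_2$ so large that $f(\pm r_2)>0$. In both cases $\phi<0$, and continuity completes the proof. Q.E.D.

**Lemma 4.** In a quiet epoch, the descent gives $\langle\theta^+\rangle\le\exp(-\kappa\ell^4)\langle\theta\rangle+R_0$ for a constant $R_0$. The test and transport together multiply $\langle\theta\rangle$ by at most $\exp(C\ell^3)$.

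*Proof:* By J2, $|\Phi_I(\theta)|\le\exp(-\mu_0)|\theta|+C$. Iterating Lemma 2(a) gives the first assertion. Any single move multiplies $\langle\theta\rangle$ by at most $C$. This handles the kicks, test (b), and transport.

For the cycles, write $\theta=te+\theta_\perp$ with $\theta_\perp\perp e$. Their short moves leave $\theta_\perp$ fixed and follow $\dot t=-(e+\eta v)\cdot g$, where $\eta\in\{0,1/\ell\}$. By J1 and J2,

$$t\dot t=-\theta\cdot g+\theta_\perp\cdot g-\eta t\,v\cdot g\le-\tfrac12\mu_0t^2+C\langle\theta_\perp\rangle^2.$$

By Lemma 2, a half-cycle therefore satisfies

$$|t^+|\le\tfrac12|t|+C_1\langle\theta_\perp\rangle,\qquad \langle\theta_\perp^+\rangle\le\langle\theta_\perp\rangle+C_1\delta\big(|t|+\langle\theta_\perp\rangle\big).$$

It multiplies $\langle\theta_\perp\rangle+2C_1\delta|t|$ by at most $1+C\delta$. There are at most $2\ell^3/\delta$ half-cycles, which gives the required bound on $\theta_\perp$. The first inequality then bounds $t$. Q.E.D.

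In test (c), let $\vartheta_j$ be the iterate after the kick and $j$ cycles. The kick and the cycles stay in one plane parallel to $e$ and $v$. Given a local minimizer $x$, let $\bar x$ minimize $\tilde L$ on this plane. Put

$$z_j=v\cdot(\vartheta_j-\bar x),\qquad d_j=|\vartheta_j-x|.$$

Since $\tilde L(\bar x)\le\tilde L(\vartheta_j)$, both $|\bar x-x|$ and $|z_j|$ are at most $Cd_j$, for every $j$. Let $\zeta_j$ be $z_j$ minus the sum of $v\cdot Z$ over the pushes of the first $j$ cycles. In a quiet epoch, $|\zeta_j-z_j|\le2\delta$.

**Lemma 5.** There is $\rho>0$ such that, in a quiet epoch, the following holds whenever $d_j\le\rho$. The next cycle stays within $C(d_j+\delta)$ of $x$, and

$$|z_{j+1}-z_j|\le C\delta,\qquad d_{j+1}\le C(d_0+|z_{j+1}|+\delta),$$

$$\zeta_{j+1}=\Big[1-\frac\delta\ell\,\gamma_j\,\partial_e\Psi(\bar\vartheta_j)\Big]\zeta_j+O(\delta^2),\tag{12}$$

where $\kappa\le\gamma_j\le C$ and $|\bar\vartheta_j-x|\le Cd_j$.

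*Proof:* Use coordinates $\bar x+te+zv$ in the plane, and let $W(t,z)$ be the restriction of $\tilde L$. For $\eta\in\{0,1/\ell\}$, the function $W_t+\eta W_z$ has $t$-derivative in $[\mu/2,2K]$ and bounded $z$-derivative. It therefore has a unique zero $t=t_\eta(z)$, which is $C$-Lipschitz in $z$ and satisfies $t_\eta(0)=0$.

The function $z\mapsto W_z(t_0(z),z)$ vanishes at $0$ and has derivative $W_{zz}-W_{tz}^2/W_{tt}\in[\mu,K]$. Evaluating $W_t+W_z/\ell$ at $(t_0(z),z)$ and using the mean value theorem, we obtain

$$t_0(z)-t_{1/\ell}(z)=\gamma z/\ell,\qquad\kappa\le\gamma\le C.\tag{13}$$

While $\tilde L=L$, each short move fixes $z$ and contracts $|t-t_\eta(z)|$ by a factor $\exp(-\mu/2)$, up to an error $C\delta$. Each push moves the iterate by $O(\delta)$. By induction, the cycle stays within $C(d_j+\delta)$ of $x$, where $\tilde L=L$ if $\rho$ is small.

The first push thus starts within $C\delta$ of $(t_0(z_j),z_j)$. The second starts and ends within $C\delta$ of $(t_{1/\ell}(z_j),z_j)$. This gives the two stated inequalities. By (11),

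$$\zeta_{j+1}-\zeta_j=-\delta\Psi(t_0(z_j),z_j)+\delta\Psi(t_{1/\ell}(z_j),z_j)+O(\delta^2).$$

The mean value theorem, (13), and $|z_j-\zeta_j|\le2\delta$ now give (12). Q.E.D.

**Lemma 6.** There is an open ball $U$ about $\theta^*$ with the following property. A quiet epoch that starts at $\theta\in U$ stays within $C(|\theta-\theta^*|+\ell^4\delta)$ of $\theta^*$, and ends within $\ell^4\delta$ of $\theta^*$.

*Proof:* Take $x=\theta^*$, and choose $U$ well inside the ball where $\tilde L=L$. Each descent move contracts the distance to $\theta^*$ by $\exp(-\mu)$, up to an error $C\delta$. The descent therefore ends within $C\delta$ of $\theta^*$, and a kick leaves the iterate within $C\ell^2\delta$.

In test (b), the moves contract toward the minimizer of $\tilde L$ on a fixed line, up to errors $C\delta$. That minimizer is within $C\ell^2\delta$ of $\theta^*$, and hence so are the iterates.

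In test (c), suppose that $d_i\le\sqrt\delta$ for all $i\le j$. By Lemma 3, $\partial_e\Psi(\bar\vartheta_i)\ge-C\sqrt\delta$. The multipliers in (12) thus lie in $[0,1+C\delta^{3/2}]$. There are at most $\ell^3/\delta$ of them, so

$$|\zeta_{j+1}|\le2(|z_0|+C\ell^3\delta).$$

Lemma 5 gives $d_{j+1}\le C\ell^3\delta\le\sqrt\delta$. By induction, the whole test stays within $C\ell^3\delta$ of $\theta^*$.

Each transport move multiplies $|\theta-\theta^*|+\delta$ by at most $C$, and $C^{\sqrt{\log\ell}}=o(\ell)$. This gives the final bound. Lemma 2 bounds the iterates inside the individual moves. Q.E.D.

Put $B_\ell=\exp(\ell^{7/2})$.

**Lemma 7.** Given the past, an epoch that starts with $\langle\theta\rangle\le B_\ell$ ends in $U$ with probability at least $\kappa\ell^{-3}$.

*Proof:* The argument has a bounded number of steps. Each requires some fresh random choices to fall in a set determined by the past, and draws its conclusion provided the epoch is quiet. By Lemma 1, this proviso costs at most $\delta^{1/2}$ per step, which is negligible compared with $\ell^{-3}$.

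By Lemma 4, the descent ends with $\langle\theta\rangle\le R_0+1$. We first find a fixed compact set $\mathcal K$, containing no critical point, such that the test ends in $\mathcal K\cup U$ with probability at least $\kappa\ell^{-3}$. Choose a small constant $\rho_1$ and then a much smaller constant $\rho_0$.

*Case 1: $\theta$ is at distance at least $\rho_0$ from every critical point other than $\theta^*$.* The points of this kind outside $U$ form a compact set without critical points. Include it in $\mathcal K$ and use test (a).

*Case 2: $\theta$ is within $\rho_0$ of a local minimizer $x\ne\theta^*$.* With probability at least $\kappa$, test (c) is chosen, the parameters lie in the open set of Lemma 3, and the kick moves $v\cdot(\theta-\bar x)$ away from zero. Then

$$\kappa\ell^2\delta\le|z_0|\le C\rho_0<\rho_1.$$

As long as $|z_j|\le2\rho_1$, Lemma 5 gives $d_j\le C\rho_1$ by induction. For small $\rho_1$, Lemma 3 and (12) then give

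$$|\zeta_{j+1}|\ge(1+\kappa\delta/\ell)|\zeta_j|-C\delta^2\ge\big(1+\kappa\delta/(2\ell)\big)|\zeta_j|.$$

The last inequality uses $|\zeta_j|\ge|z_0|\ge\kappa\ell^2\delta$.

Unless the test is stopped, $|z_j|$ reaches $\rho_1$ within $C\ell^2/\delta$ cycles. This is less than half the horizon, so the test survives that long with probability at least $1/2$. For the next $\kappa/\delta$ cycles, $|z_j|$ remains in $[\rho_1/2,2\rho_1]$. The conditional probability of stopping in this window is at least $\kappa\ell^{-3}$.

At such a stop, strong convexity in the plane gives $|g(\vartheta_j)|\ge\mu\rho_1/2$. Include in $\mathcal K$ all points within $C\rho_1$ of $x$ that satisfy this bound.

*Case 3: $\theta$ is within $\rho_0$ of a critical point $x$ that is not a local minimizer.* By J3, there are $\mu>0$, a ball about $x$, and an open set of unit vectors $\xi$ on which $\xi^\top\nabla^2L\,\xi\le-\mu$. Put $q=\xi\cdot g$. With probability at least $\kappa$, test (b) is chosen with such a $\xi$, the other parameters are as in Lemma 3, and the kick increases $|q|$. After the kick, $\kappa\ell^2\delta\le|q|\le C\rho_0$.

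The subsequent moves stay on one line, along which $q$ has slope at most $-\mu$ inside the ball. By this fact and Lemma 2(a), they stay within $C\rho_1$ of $x$ up to and including the first move that ends with $|q|\ge\rho_1$. Along the flow, $\dot q=-(\xi^\top\nabla^2L\,\xi)q$. Hence each of these moves gives

$$|q^+|\ge\exp(\mu)|q|-C\delta\ge\exp(\mu/2)|q|.$$

The level $\rho_1$ is reached within $C\ell$ moves. The test stops exactly then with probability at least $1/(2\ell^2)$. Include in $\mathcal K$ the points within $C\rho_1$ of $x$ at which $|g|\ge\rho_1$.

*Transport.* If the test ends in $U$, the choice $m=0$ suffices. Otherwise let $\Omega=\{g\ne0\}$. This set is connected, because $p\ge2$ and its complement is finite.

The maps $\Phi_M$ with $\|M\|<1$ preserve $\Omega$, and $\Phi_M^{-1}=\Phi_{-M}$. Their finite compositions therefore form a group acting on $\Omega$. At $M=0$, the derivative of $M\mapsto\Phi_M(\theta)$ is $M\mapsto-Mg(\theta)$, which is onto for $\theta\in\Omega$. Thus every orbit is open, and by connectedness $\Omega$ is a single orbit.

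Each point of $\mathcal K$ is consequently sent by some finite composition into the open ball concentric with $U$ of half its radius. The same holds for nearby points and nearby matrices. A finite cover of $\mathcal K$ gives a bound on the number of factors and a positive lower bound on the probability of drawing suitable ones. Both are independent of $\ell$. By Lemma 2(a), the actual moves differ from the composition by $O(\delta)$, so they end in $U$. Q.E.D.

**Lemma 8.** Given the past, stage $\ell$ has all of the following properties with probability at least $1-\ell^{-2}$.

(a) $\langle\theta^+\rangle\le\max(\langle\theta\rangle/B_\ell,\ B_\ell)$.

(b) If $\langle\theta\rangle\le B_\ell$, then $|\theta^+-\theta^*|\le\ell^4\delta$.

(c) If $\theta\in U$, all iterates of the stage lie within $C(|\theta-\theta^*|+\ell^4\delta)$ of $\theta^*$.

*Proof:* All epochs are quiet except with probability at most $\ell^4\delta^{1/2}$. By Lemma 4, each quiet epoch satisfies the inequality in (a), and hence so does the stage. Lemma 6 gives (c).

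Under the assumption of (b), quietness ensures that every epoch starts with $\langle\theta\rangle\le B_\ell$. By Lemma 7, the probability that they all start there and none ends in $U$ is at most

$$(1-\kappa\ell^{-3})^{\ell^4-1}\le C\exp(-\kappa\ell),$$

even if the last epoch is not counted. Once an earlier epoch ends in $U$, Lemma 6 applies to all remaining epochs. This proves (b). Q.E.D.

*Proof of Theorem 2:* By the Borel–Cantelli lemma, the properties in Lemma 8 hold a.s. for all large $\ell$. Since $B_\ell\uparrow\infty$, property (a) shows that all late stages start with $\langle\theta\rangle\le B_\ell$. By (b) and (c), every iterate of a late stage satisfies $|\theta_k-\theta^*|\le C\ell^42^{-\ell}$.

For $k$ in such a stage, $8^{\ell-1}\le k\le C\ell^{12}16^\ell$. Hence $\ell\le C\log k$ and $2^{-\ell}\le C\ell^3k^{-1/4}$, which gives (8). Q.E.D.

The next lemma belongs to the local theory of [16]. We include a short proof under our hypotheses.

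**Lemma 9.** Let a loss have bounded continuous second and third derivatives, Hessian at least $\mu I$, and minimizer $\theta^*$. Let the noise be i.i.d., independent of the perturbations, with mean zero and variance $\sigma^2$. If $a\mu>1/3$, standard SPSA from any fixed point satisfies (9), and $|\theta_k-\theta^*|=O(k^{-3/10})$ a.s.

*Proof:* Put $x_k=\theta_k-\theta^*$. Given the past, $\hat g_k$ has mean $g(\theta_k)+O(c_k^2)$ and second moment $O(|x_k|^2+c_k^{-2})$. For $1/3<\beta<a\mu$ and large $k$, it follows that

$$E[|x_{k+1}|^2\mid\text{past}]\le(1-2\beta/k)|x_k|^2+Ck^{-5/3}.$$

Thus $E|x_k|^2=O(k^{-2/3})$. Also, $k^{3/5}|x_k|^2+C\sum_{j\ge k}j^{-16/15}$ is eventually a nonnegative supermartingale, which gives the a.s. bound.

Taylor expansion gives

$$x_{k+1}=(I-aH/k)x_k-ac^2k^{-4/3}T-(a/c)k^{-5/6}\varepsilon_k\Delta_k+R_k+R_k'.$$

Here $E|R_k|=o(k^{-4/3})$, and $R_k'$ is a martingale difference with variance $O(k^{-8/3})$. The product of the matrices $I-aH/i$ over $j<i<k$ has norm at most $C(j/k)^\beta$. It equals $(j/k)^{aH}(I+o(1))$ as $j\to\infty$.

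The initial point and the two remainders therefore contribute $o(k^{-1/3})$ in probability. Summing the deterministic terms gives the mean in (9). Lindeberg's theorem for the independent terms $\varepsilon_k\Delta_k$ gives the normal limit and its covariance. Q.E.D.

*Proof of Theorem 3:* Regard the $\ell_j$ as drawn at the outset. Let $k_j'$ be the index at which stage $\ell_j$ ends, so that $k_j\le k_j'\le C\ell_j^{12}k_j$.

A standard step satisfies $E[\langle\theta_{k+1}\rangle\mid\text{past}]\le(1+C/k)\langle\theta_k\rangle+C$. Between two stages, the conditional mean of $\langle\theta\rangle$ thus grows by a factor at most $k_j^C$. By Markov's inequality and the Borel–Cantelli lemma, a.s. for large $j$,

$$\langle\theta_{k_j}\rangle\le\exp(\ell_j^2)\,\langle\theta_{k_{j-1}'}\rangle.$$

The properties in Lemma 8 also hold a.s. for large $j$. Property (a) gives $\langle\theta_{k_j'}\rangle\le\max(\langle\theta_{k_{j-1}'}\rangle,B_{\ell_j})$. Hence, eventually, $\langle\theta_{k_j}\rangle\le\exp(\ell_j^2)B_{\ell_{j-1}}\le B_{\ell_j}$. Property (b) then gives $|\theta_{k_j'}-\theta^*|\le\ell_j^42^{-\ell_j}$.

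Choose $\tilde L$ at $\theta^*$ with $\|\nabla^2\tilde L-H\|\le\eta_0$, where $\eta_0$ is so small that $a(\lambda_{\min}(H)-p\eta_0)>\beta$ for some $\beta>1/3$. Consider two runs of standard SPSA on $\tilde L$ with common noise and Bernoulli vectors. Their difference $n_k$ satisfies

$$n_{k+1}=\big(I-\tfrac ak\Delta_k\Delta_k^\top H_k\big)n_k,\qquad\|H_k-H\|\le\eta_0,$$

where $H_k$ is an average of Hessians. For large $k$, this gives $E[|n_{k+1}|^2\mid\text{past}]\le(1-2\beta/k)|n_k|^2$. Thus $k^{2\beta}|n_k|^2$ is a supermartingale.

Let $\tilde\theta_k$ be the run on $\tilde L$ started from $\theta^*$ at time $1$. Let $\theta_k^{[j]}$ be the run started from $\theta_{k_j'}$ at time $k_j'$. Both use the same noise as $\theta_k$, and the same Bernoulli vectors at its standard steps.

By the maximal inequality, the supermartingale for this pair ever exceeds $j^2$ times its value at $k_j'$ with conditional probability at most $j^{-2}$. Lemma 9 and the Borel–Cantelli lemma now give, a.s. for all large $j$,

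$$|\theta^{[j]}_k-\tilde\theta_k|\le2j\ell_j^42^{-\ell_j}(k_j'/k)^\beta\le(k_j'/k)^\beta,\qquad k\ge k_j'.\tag{14}$$

In particular, $\theta^{[j]}$ and its measurement points remain in the ball where $\tilde L=L$. Hence $\theta_k=\theta_k^{[j]}$ for $k_j'\le k\le k_{j+1}$.

Since $2^{-\ell_j}\le C\ell_j^3(k_j')^{-1/4}$ and $j\le\ell_j\le\log k$, (14) and Lemma 9 give the asserted a.s. rate between stages. Moreover, $\log k_j'/\log k_{j+1}\to0$, so the next stage starts at distance $O(k_{j+1}^{-3/10})=o(2^{-\ell_{j+1}})$ from $\theta^*$. Lemma 8(c) gives the rate during that stage.

Finally, fix $\alpha\in(0,1)$ with $\beta(1-\alpha)>1/3$. Let $j(k)$ be the last $j$ with $k_j\le k$. If $k_{j(k)}\le k^{\alpha/2}$ and $k$ is large, then $k'_{j(k)}\le k^\alpha$. In that case (14) gives $|\theta_k-\tilde\theta_k|\le k^{-\beta(1-\alpha)}$.

Otherwise some $\ell_j$ lies in the interval $(\frac\alpha2\log_{16}k,\ \log_{16}k]$. For large $k$, this interval contains at most one factorial. That factorial is a possible value of at most one $\ell_j$ and is selected with probability $1/j$, which tends to zero as $k\to\infty$.

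Therefore $k^{1/3}(\theta_k-\tilde\theta_k)\to0$ in probability. Lemma 9, applied to $\tilde L$, yields (9). Q.E.D.
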